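\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Resilient Exact Recovery in the Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stochastic block model with two equal communities and edge probabilities $\alpha\log(n)/n$ and $\beta\log(n)/n$, Abbe, Bandeira and Hall located the threshold for exact recovery at $\frac{\alpha+\beta}{2}-\sqrt{\alpha\beta}=1$. We determine the threshold when an adversary, who sees the graph and the communities, may add or delete up to $\gamma\log n$ edges at every node. Recovery is possible if
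\[
\frac{\alpha+\beta}{2}-\sqrt{\gamma^2+\alpha\beta}+\gamma\log\frac{\gamma+\sqrt{\gamma^2+\alpha\beta}}{\alpha}>1
\qquad\text{and}\qquad \gamma<\frac{\alpha-\beta}{4},
\]
and impossible if either inequality is reversed. The case $\gamma=0$ is the classical theorem. The second condition comes from an obstruction that is absent without corruption, in which half of the nodes change sides. We also find the threshold for denser graphs and for $n^{o(1)}$ communities. For two communities we sharpen the first condition to a necessary and sufficient one, which extends the criterion of Mossel, Neeman and Sly. The usual semidefinite relaxation stops being tight strictly before the threshold. A strengthened relaxation, which uses no knowledge of $\alpha$, $\beta$ or $\gamma$, is proved to reach it.
\end{abstract}

\section{Introduction}

Finding groups of similar nodes from their interactions is a basic task in network analysis, and the stochastic block model (SBM) is the standard setting in which its limits can be computed. In the symmetric SBM, $n=ks$ nodes are split uniformly at random into communities $V_1,\dots,V_k$ of size $s$. Given the split, pairs of nodes are joined independently, with probability $p$ inside a community and $q$ otherwise. \emph{Exact recovery} asks for the partition, given the resulting graph $G$, with probability tending to one (w.h.p.).

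For $k=2$, $p=\alpha\log(n)/n$ and $q=\beta\log(n)/n$, Abbe, Bandeira and Hall \cite{ABH} proved that exact recovery is possible when $(\alpha+\beta)/2-\sqrt{\alpha\beta}$ exceeds $1$, and impossible when it is below $1$. Mossel, Neeman and Sly \cite{MNS} independently gave a necessary and sufficient condition at all densities: w.h.p., every node must have most of its neighbors in its own community.

These theorems assume that the graph is observed without error. If errors may be placed anywhere, $O(\log n)$ of them already prevent exact recovery at logarithmic degree, since they can isolate a node of each community. The meaningful budget is therefore a budget per node.

\begin{definition}
Let $r\ge0$ be an integer. A graph $H$ is an \emph{$r$-corruption} of $G$ if the symmetric difference $G\triangle H$ has maximum degree at most $r$. An estimator, that is, a map from graphs to partitions, \emph{$r$-succeeds} if it returns the planted partition on every $r$-corruption of $G$. Otherwise it \emph{fails}. We say that \emph{$r$-resilient recovery} is possible if some estimator $r$-succeeds w.h.p.
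\end{definition}

A corruption may depend on both the graph and the communities. It may alter $nr/2$ pairs, which is a constant fraction of the number of edges when $r$ is proportional to the average degree. Randomization does not change what is possible w.h.p., because an estimator that is correct with probability above $1/2$ on each corruption can be replaced by its most likely output.

How large can $r$ be, and can the largest budget be tolerated in polynomial time? We answer the first question for $k=n^{o(1)}$ communities, and the second in the affirmative for $k=o(\log n)$.

Throughout, $k,p,q,r$ may depend on $n$, subject to
\[
2\le k\le n^{o(1)},\qquad 0\le q<p\le 2/3 .
\]
The number $\eps>0$ is an arbitrarily small constant. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

\section{Related works}

The table lists the closest guarantees, according to the changes to the graph that they allow.

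\begin{center}\small
\begin{tabular}{|p{4.4cm}|p{4.7cm}|p{5.4cm}|}
\hline
Reference & Changes allowed & Guarantee\\
\hline\hline
Abbe, Bandeira, Hall \cite{ABH} & none & sharp threshold, $k=2$\\
\hline
Mossel, Neeman, Sly \cite{MNS} & none & necessary and sufficient, $k=2$\\
\hline
\cite{AS,ZZ} & none & sharp thresholds, more communities\\
\hline
\cite{HWX,Ban,HWX2,ABKK,PW} & monotone & semidefinite programs reach the threshold\\
\hline
Seif et al.\ \cite{SNVT} & $O(\log n)$ pairs in total & sufficient conditions\\
\hline
Jalali, Srebro \cite{JS} & a budget per node, starting from disjoint cliques & sufficient conditions\\
\hline
\cite{MMV,DdNS,LM,HHMRS} & a small fraction of the edges or nodes & partial recovery\\
\hline
This paper & any $r$ pairs at every node & sharp threshold for exact recovery\\
\hline
\end{tabular}
\end{center}

Monotone changes \cite{FK} add edges inside communities and delete edges between them, and they do not move the threshold of \cite{ABH}. The changes considered here may point in any direction. To our knowledge, no sharp threshold for exact recovery was known against them.

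\section{Information theoretic perspective and main results}

Write $\sigma(v)$ for the index of the community of $v$, and $E(v,U)$ for the number of neighbors of $v$ in $U$ in the uncorrupted graph. The \emph{margins} of $v$ are
\[
D_{vj}=E(v,V_{\sigma(v)})-E(v,V_j)\quad (j\ne\sigma(v)),\qquad D_v=\min_{j\neq\sigma(v)}D_{vj}.
\]
Each $D_{vj}$ is distributed as $X_p-X_q$, with $X_p\sim\mathrm{Bin}(s-1,p)$ and $X_q\sim\mathrm{Bin}(s,q)$ independent. Define
\[
T(t)=\p(X_p-X_q\le t),\qquad \mu=s(p-q),\qquad m=\min\{t\in\mathbb Z_{\ge0}:\ T(t)>1/s\}.
\]
Thus $\mu$ is the typical margin, and $m$, when positive, is roughly the smallest one. There are two reasons why the budget must be limited.

\begin{itemize}
\item In the language of random graphs, we are asking for the local resilience, in the sense of Sudakov and Vu \cite{SV}, of recoverability. The weakest nodes give the first limit: $r$ changes erase the majority of a node whose margin is at most $r$. This suggests the condition $r<m$.
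\item In the language of coding, where \cite{ABH} views the partition as a message, worst-case errors bring in the distance between codewords. Suppose that half of $V_1$ is exchanged with half of $V_2$. Then about $\mu$ edges must change at each node, and two adversaries can meet halfway. This suggests the condition $r<\mu/2$. Moving a single typical node would require twice that budget.
\end{itemize}

Our main result is that both obstructions are real and that there is no other. The largest tolerable budget is
\begin{equation}\label{eq:rstar}
r^*=\min\{m,\ \mu/2\},
\end{equation}
up to an error $o(\mu)$. Theorem~\ref{thm:lower} shows that resilient recovery is impossible if $r\ge m$ or $r\ge(1/2+\eps)\mu$. Theorem~\ref{thm:ml} shows that the maximum likelihood (ML) estimator of the uncorrupted model achieves it if $r\le r^*-\eps\mu$.

Theorem~\ref{thm:sdp} obtains the same guarantee from a semidefinite program (SDP) when $nq=o(\mu^2)$, which covers every $k=o(\log n)$. For two communities, Theorem~\ref{thm:exact} removes all slack from the first obstruction: if $r\le(1/2-\eps)\mu$, then
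\[
\text{$r$-resilient recovery is possible}\iff nT(r)\to0,
\]
and the SDP achieves it whenever it is possible. At $r=0$ this is the criterion of \cite{MNS}.

In the regime of \cite{ABH} everything is explicit. With $0\log0=0$, let
\[
J(\gamma)=\frac{\alpha+\beta}{2}-\sqrt{\gamma^2+\alpha\beta}+\gamma\log\frac{\gamma+\sqrt{\gamma^2+\alpha\beta}}{\alpha}.
\]
On $[0,(\alpha-\beta)/2]$ this function decreases strictly from $(\alpha+\beta)/2-\sqrt{\alpha\beta}$ to $0$. If $J(0)\ge1$, let $\gamma_0$ be the point of this interval where $J(\gamma_0)=1$.

\begin{corollary}\label{cor:log}
Let $k=2$, $p=\alpha\log(n)/n$, $q=\beta\log(n)/n$ and $r=\lfloor\gamma\log n\rfloor$, with constants $\alpha>\beta\ge0$ and $\gamma\ge0$. If $J(\gamma)>1$ and $\gamma<(\alpha-\beta)/4$, then $r$-resilient recovery is possible in polynomial time. If $J(\gamma)<1$ or $\gamma>(\alpha-\beta)/4$, it is impossible.
\end{corollary}

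\begin{proof}
Here $\mu/2=\frac{\alpha-\beta}{4}\log n$. By Lemma~\ref{lem:rate}, $m=0$ for large $n$ if $J(0)<1$, and $m=(\gamma_0+o(1))\log n$ otherwise. Apply Theorems~\ref{thm:lower} and~\ref{thm:sdp}.
\end{proof}

For a fixed ratio $\beta/\alpha$, the first condition is the binding one near the classical threshold, and the second is binding for large $\alpha$. When $\beta=0$ the change occurs at $\alpha=4/(1-\log2)\approx13.04$.

The thresholds for two communities compare as follows.
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
 & No corruption & Budget $r$\\
\hline\hline
Logarithmic degree & $J(0)>1$ \ \cite{ABH} & $J(\gamma)>1$ and $\gamma<\frac{\alpha-\beta}{4}$\\
\hline
General degree & $nT(0)\to0$ \ \cite{MNS} & $nT(r)\to0$ and $r<(\frac12+o(1))\mu$\\
\hline
\end{tabular}
\end{center}

\section{Additional related literature}

Several ingredients come from earlier work. Exchanging two weak nodes is the converse argument of \cite{ABH,MNS}. Lemma~\ref{lem:shift} is a version of the binomial perturbation estimates of \cite{MNS}, who also use that weak nodes are far apart in sparse graphs. Identity~\eqref{eq:identity} is a primal form of the dual certificates of \cite{HWX2,ABKK}. Triangle inequalities are a standard strengthening of cut relaxations \cite{ARV}, and constraint~\eqref{eq:size} is of Sherali--Adams type \cite{SA}. The function $J$ is the rate function of a difference of Poisson variables. It also governs the tightness of the usual SDP with logarithmically many communities and no corruption \cite{GFL}.

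The main new steps are the coupling behind Theorem~\ref{thm:lower}(b), which must respect the budget even at nodes of unusually large degree, and Lemma~\ref{lem:key}, which captures both terms of \eqref{eq:rstar} in one inequality.

\section{Information theoretic lower bound}

Let $A$ be the adjacency matrix of $G$. The estimators in this section may know $k,p,q$ and $r$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] If $sT(r)$ is bounded away from zero, every estimator fails with probability bounded away from zero.
\item[(b)] If $\mu=\Omega(\log n)$ and $r\ge(1/2+\eps)\mu$, every estimator fails with probability tending to one.
\end{enumerate}
In particular, $r$-resilient recovery is impossible if $r\ge\min\{m,(1/2+\eps)\mu\}$.
\end{theorem}

The last assertion follows by passing to subsequences. If $r\ge m$, part (a) applies. Otherwise $m\ge1$, so $\mu=\Omega(\log n)$ by Lemma~\ref{lem:snr}, and part (b) applies. Both parts rest on the following observation.

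\begin{lemma}\label{lem:confuse}
Let $(\sigma,G)$ and $(\sigma',G')$ be instances with different partitions. If $G\triangle G'$ is bipartite and has maximum degree at most $2r$, then every estimator fails on at least one of them.
\end{lemma}

\begin{proof}
By K\H{o}nig's edge coloring theorem, $G\triangle G'$ is a disjoint union of $2r$ matchings. Flipping the pairs of $r$ of these matchings in $G$ gives an $r$-corruption of both graphs.
\end{proof}

\subsection{Exchanging two nodes}

Fix an estimator and let $F$ be the event that it fails. Set $\rho=\frac{q(1-p)}{p(1-q)}\in[0,1)$, and define the nonincreasing function
\[
\phi(t)=1\ \text{ for } t\le r,\qquad \phi(t)=\rho^t\ \text{ for } t>r .
\]
For $u\in V_1$ and $v\in V_2$, put $\phi_u=\phi(D_{u2})$, $\phi_v=\phi(D_{v1})$ and $N_{uv}=(1-A_{uv})\phi_u\phi_v$. Let $N=\sum_{u\in V_1,v\in V_2}N_{uv}$.

\begin{lemma}\label{lem:half}
$\E[N\1_F]\ge\frac12\E N$.
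\end{lemma}

\begin{proof}
Fix $\sigma$, $u\in V_1$ and $v\in V_2$, and let $\sigma'$ exchange the labels of $u$ and $v$. The only pairs whose law differs under $\sigma$ and $\sigma'$ join $\{u,v\}$ to $(V_1\cup V_2)\setminus\{u,v\}$. Let $\Gamma$ be the neighborhood of $u$ in the latter set. Let $(x,y)$ count its elements in $V_1$ and $V_2$, and put $t=x-y$. When $A_{uv}=0$, the margin of $u$ is $t$ under $\sigma$ and $-t$ under $\sigma'$. The laws $w,w'$ of $\Gamma$ under $\sigma,\sigma'$ satisfy $w'=\rho^tw$ where $t>0$, and $w=\rho^{-t}w'$ where $t<0$.

If $|t|>r$, leave $\Gamma$ unchanged. If $|t|\le r$, delete $|t|$ uniformly chosen elements on the side that has more, and add $|t|$ uniformly chosen elements on the other side. The counts then become $(y,x)$.

This random map sends the measure $\phi(t)w$ to the measure $\phi(-t)w'$. Indeed, on $\{|t|>r\}$ both measures equal $\min(w,w')$. On $\{|t|\le r\}$ we have $\phi(\pm t)=1$, the $w$-probability of counts $(x,y)$ equals the $w'$-probability of counts $(y,x)$, and all the laws involved are uniform given the counts.

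Apply the corresponding map independently at $v$, and keep all other pairs. We obtain a random map $G\mapsto G'$ that sends $N_{uv}\,\p_\sigma$ to $N_{vu}\,\p_{\sigma'}$. The graph $G\triangle G'$ is bipartite. Its degrees are at most $2r$ at $u$ and $v$ and at most $2$ elsewhere, and it is empty if $r=0$. By Lemma~\ref{lem:confuse},
\[
\E_\sigma[N_{uv}\1_F]+\E_{\sigma'}[N_{vu}\1_F]\ge\E_\sigma N_{uv}.
\]
Sum over $(\sigma,u,v)$, using that $(\sigma,u,v)\mapsto(\sigma',v,u)$ is an involution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\lambda=s\,\E\phi_u\ge sT(r)$. Given $E(u,V_1)$ and $E(u,V_2)$, the pair $uv$ is absent with probability $1-E(u,V_2)/s$. Since $q\le2/3$, this is at least $1/4$ outside an event of probability $e^{-cs}$. Hence $\E[(1-A_{uv})\phi_u]\ge(\lambda-o(1))/(4s)$. As $\phi_u$ and $\phi_v$ are independent given $A_{uv}$,
\[
\E N=\frac{s^2}{1-q}\big(\E[(1-A_{uv})\phi_u]\big)^2\ge\frac{(\lambda-o(1))^2}{16}.
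\]

Next let $N_i=\sum_{u\in V_i}\phi_u$. Then $N\le N_1N_2$, so $\E N^2\le\E N_1^4$ by Cauchy--Schwarz and symmetry. Take at most four distinct nodes of $V_1$. Deleting the edges among them can only increase their weights $\phi_u$. The new weights are independent, and each has mean at most $(1-p)^{-3}\lambda/s\le27\lambda/s$. Since $\phi\le1$, expanding the fourth power gives $\E N_1^4\le C(\lambda+\lambda^4)$.

By Lemma~\ref{lem:half} and Cauchy--Schwarz,
\[
\p(F)\ge\frac{(\E N)^2}{4\,\E N^2}\ge c\,\frac{(\lambda-o(1))^4}{\lambda+\lambda^4},
\]
which is bounded away from zero.
\end{proof}

\subsection{Exchanging half of the nodes}

Condition on $V_3,\dots,V_k$ and let $W=V_1\cup V_2$. The split of $W$ is a uniformly random balanced vector $\tau\in\{\pm1\}^W$. We build the graphs $G_\tau$ for all $\tau$ at once from independent uniform variables $U_{uv}\in[0,1]$: a pair is an edge if $U_{uv}\le q$, or if $U_{uv}\le p$ and its ends lie in the same community. Let $M$ be the graph of pairs in $W$ with $q<U_{uv}\le p$. It is an Erd\H{o}s--R\'enyi graph on $2s$ nodes with edge probability $\mu/s$, independent of $\tau$, and
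\begin{equation}\label{eq:cut}
G_\tau\triangle G_{\tau'}=\big\{\text{edges of $M$ between $\{\tau=\tau'\}$ and $\{\tau\ne\tau'\}$}\big\}.
\end{equation}

We therefore need cuts of $M$ in which \emph{every} node has at most about $\mu$ crossing edges. At logarithmic degree a fixed cut does not have this property. However, the cut may depend on $M$ without biasing the labels.

Fix $L=2^\ell$ and divide $W$, independently of $M$, into parts $W_b$, $b\in\mathbb F_2^\ell$, whose sizes differ by at most one. Call a node \emph{heavy} if it has more than $(1+\eps)2\mu/L$ neighbors in $M$ in some part. Let $B$ consist of the heavy nodes and all their neighbors in $M$. The next lemma is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:heavy}
If $\mu=\Omega(\log n)$, then w.h.p.\ $|B|=o(s)$ and every node that is not heavy has $O(1)$ $M$-neighbors in $B$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
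Fix values of $(U_{uv})$ for which Lemma~\ref{lem:heavy} holds. For $a\in\mathbb F_2^\ell$, define $\chi_a\in\{\pm1\}^W$ to be $1$ on $B$ and $(-1)^{a\cdot b}$ on $W_b\setminus B$. Let $\omega$ be uniform on $\{\pm1\}^W$. Turn the entrywise product $\omega\chi_a$ into a balanced vector $\tau_a$ by flipping a set $Q_a$, chosen uniformly among the sets of the required size that avoid $B$ and carry the majority sign. Such sets exist because $|B|\le s$.

\emph{Each $\tau_a$ is nearly uniform.} The vector $\omega\chi_a$ is uniform on the cube, and the balancing step is invariant under permutations of $W\setminus B$. So $\tau_a$ is uniform on $B$ and, given its values there, uniform among the balanced completions. With $h=2s-|B|$, every balanced $\tau$ therefore satisfies
\begin{equation}\label{eq:uniform}
\p(\tau_a=\tau)\ge2^{-|B|}\binom{h}{\lfloor h/2\rfloor}^{-1}=(1-o(1))\binom{2s}{s}^{-1}.
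\end{equation}

\emph{The graphs $G_{\tau_a}$ are pairwise close.} W.h.p.\ all $|Q_a|\le s^{2/3}$. Given its size, $Q_a$ is a uniform subset of $W\setminus B$. A node that is not heavy has at most $4\mu$ neighbors in $M$. The probability that $|Q_a|\le s^{2/3}$ and at least $\eps\mu/3$ of these neighbors lie in $Q_a$ is at most $2^{4\mu}s^{-\eps\mu/9}=o(1/n)$. So w.h.p.\ this happens for no such node and no $a$.

Now let $a\ne a'$. The sign $(-1)^{(a+a')\cdot b}$ takes each value on half of the parts. Hence a node that is not heavy has at most
\[
(1+\eps)\mu+O(1)+2\eps\mu/3\le 2r
\]
$M$-neighbors in each of the sets $\{\tau_a=\tau_{a'}\}$ and $\{\tau_a\ne\tau_{a'}\}$. A heavy node lies in the first set together with all its neighbors. By \eqref{eq:cut}, $G_{\tau_a}\triangle G_{\tau_{a'}}$ is bipartite with maximum degree at most $2r$. The two partitions differ, since $\tau_a$ and $\tau_{a'}$ disagree on $(1+o(1))s$ of the $2s$ nodes.

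By Lemma~\ref{lem:confuse}, w.h.p.\ the estimator $r$-succeeds on at most one of the $L$ instances $(\tau_a,G_{\tau_a})$. By \eqref{eq:uniform}, it $r$-succeeds on at most a fraction $1/L+o(1)$ of all balanced $\tau$. Since $L$ is arbitrary, the theorem follows.
\end{proof}

\section{Information theoretic upper bound}

Represent a partition into $k$ classes of size $s$ by the matrix $Z$ with $Z_{uv}=1$ if $u$ and $v$ share a class, and $Z_{uv}=0$ otherwise. Let $Z^*$ represent the planted partition. On input $H$, with adjacency matrix $A^H$, the ML estimator maximizes $\ip{A^H}{Z}=\tr(A^HZ)$ over partition matrices. For $k=2$ it returns a minimum bisection.

\begin{theorem}\label{thm:ml}
If $0\le r\le\min\{m,\mu/2\}-\eps\mu$, then the ML estimator $r$-succeeds w.h.p.
\end{theorem}

The main step is deterministic and uses only the following properties of partition matrices:
\begin{gather}
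Z\succeq0,\qquad Z_{uv}\ge0,\qquad Z_{vv}=1,\qquad Z\1=s\1,\label{eq:basic}\\
Z_{uw}+Z_{wv}-Z_{uv}\le1\qquad\text{for all }u,v,w,\label{eq:tri}\\
\sum_{w}\big(Z_{uv}+\max\{Z_{uw},Z_{vw}\}-1\big)_+\le sZ_{uv}\qquad\text{for all }u,v.\label{eq:size}
\end{gather}
For a partition matrix, both sides of \eqref{eq:size} equal $0$ if $Z_{uv}=0$ and equal $s$ if $Z_{uv}=1$. Let $\ZZ$ be the convex set of symmetric matrices that satisfy \eqref{eq:basic}--\eqref{eq:size}. Their entries lie in $[0,1]$.

Let $\Pi=Z^*/s$ be the projection that averages over each community. For $Z\in\ZZ$, define
\[
Y=(I-\Pi)Z(I-\Pi)\succeq0,\qquad f_v=\tfrac12Y_{vv},\qquad z_v=\frac1s\sum_{w\in V_{\sigma(v)}}(1-Z_{vw}).
\]
If $Z$ is the Gram matrix of unit vectors $x_v$, then $Y$ is the Gram matrix of the vectors $y_v$ obtained by centering the $x_v$ within each community. For $v,w$ in the same community, $1-Z_{vw}=\frac12\|y_v-y_w\|^2$. Averaging over $w$ gives
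\begin{equation}\label{eq:zf}
z_v=f_v+\frac1s\sum_{w\in V_{\sigma(v)}}f_w .
\end{equation}
If all $f_v$ vanish, then $Z=1$ inside the communities, and the row sums force $Z=Z^*$. Finally, put
\[
\xi=\max_{i\ne j}\ \frac1s\sum_{v\in V_i}(D_{vj}-D_v),
\]
and note that $\xi=0$ when $k=2$.

\begin{lemma}\label{lem:key}
Let $R$ be a set that contains all but at most $\delta s$ nodes, where $\delta<1/2$. For every $Z\in\ZZ$ and every $r$-corruption $H$,
\[
\tfrac12\ip{A^H}{Z^*-Z}\ \ge\ \sum_vf_v\Big(D_v-\xi-\frac{r\,(1+\1_{v\in R})}{1-2\delta}\Big)-\tfrac12\ip{A}{Y}.
\]
\end{lemma}

We will take $R$ to be the set of nodes with typical margins. These nodes pay $2r$ out of a margin close to $\mu$, while the others pay only $r$.

\begin{proof}
We first treat the uncorrupted graph. Let $t_{vj}=\frac1s\sum_{w\in V_j}Z_{vw}\ge0$, so that $\sum_jt_{vj}=1$ and $\sum_{j\ne\sigma(v)}t_{vj}=z_v$. Let $\bar E_{ij}$ and $\bar D_{ij}$ be the averages of $E(v,V_j)$ and $D_{vj}$ over $v\in V_i$. From $Z=Y+\Pi Z+Z\Pi-\Pi Z\Pi$ we get
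\[
\tfrac12\ip{A}{Z}=\tfrac12\ip{A}{Y}+\sum_{v,j}t_{vj}\big(E(v,V_j)-\tfrac12\bar E_{\sigma(v)j}\big).
\]
Subtracting this from the same formula for $Z^*$ gives
\begin{equation}\label{eq:identity}
\tfrac12\ip{A}{Z^*-Z}=\sum_v\sum_{j\ne\sigma(v)}t_{vj}\big(D_{vj}-\tfrac12\bar D_{\sigma(v)j}\big)-\tfrac12\ip{A}{Y}.
\end{equation}
Let $\bar D_i$ be the average of $D_v$ over $V_i$, so that $\bar D_{ij}\le\bar D_i+\xi$. By \eqref{eq:zf}, the nodes of $V_i$ contribute to the double sum at least
\[
\sum_{v\in V_i}z_v\big(D_v-\tfrac12(\bar D_i+\xi)\big)=\sum_{v\in V_i}f_v(D_v-\xi).
\]

We now bound the effect of the corruption. Let $R_i=R\cap V_i$ and $g_v=\sum_{w\in R_{\sigma(v)}}(1-Z_{vw})$. If $u,v\in V_i$, summing \eqref{eq:tri} over $w\in R_i$ gives
\[
|R_i|(1-Z_{uv})\le g_u+g_v .
\]
If $u\in V_i$ and $v\in V_j$ with $i\ne j$, keep only the terms $w\in R_i\cup R_j$ in \eqref{eq:size}. These are at least $Z_{uv}-(1-Z_{uw})$ on $R_i$ and at least $Z_{uv}-(1-Z_{vw})$ on $R_j$, so
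\[
(|R_i|+|R_j|-s)Z_{uv}\le g_u+g_v .
\]
In both cases
\begin{equation}\label{eq:entry}
|Z_{uv}-Z^*_{uv}|\le\frac{g_u+g_v}{(1-2\delta)s}.
\end{equation}
Every node lies in at most $r$ altered pairs, and $\sum_vg_v=s\sum_{w\in R}z_w$. Using \eqref{eq:zf} again,
\[
\tfrac12\big|\ip{A^H-A}{Z^*-Z}\big|\le\frac{r}{1-2\delta}\sum_{w\in R}z_w\le\frac{r}{1-2\delta}\sum_vf_v(1+\1_{v\in R}).\qedhere
\]
\end{proof}

Two probabilistic estimates complete the argument. They are proved in Appendix~\ref{app:upper}, and are stated in terms of the signal-to-noise ratio
\[
S=\frac{\mu^2}{sp},\qquad\text{which satisfies } S\le\mu\le sp .
\]
By Lemma~\ref{lem:snr}, $m\ge1$ implies $S=\Omega(\log n)$.

\begin{lemma}\label{lem:margins}
Suppose $m\ge1$ and fix $\eta\in(0,1)$. Let $R$ be the set of nodes $v$ with $|D_{vj}-\mu|\le\eta\mu$ for all $j\ne\sigma(v)$. Then w.h.p.\ $R$ contains all but at most $e^{-cS}s$ nodes, $\xi\le3\eta\mu$, and $D_v\ge m-\eta\mu$ for all $v$.
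\end{lemma}

\begin{lemma}\label{lem:integral}
Suppose $m\ge1$ and fix $\eta\in(0,1)$. Then w.h.p.\ every partition matrix $Z$ satisfies $\frac12\ip{A}{Y}\le\eta\mu\sum_vf_v$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ml}]
The hypothesis forces $m\ge1$. Insert Lemmas~\ref{lem:margins} and~\ref{lem:integral}, with $\eta=\eps/6$, into Lemma~\ref{lem:key}, with $\delta=e^{-cS}=o(1)$. The coefficient of $f_v$ is at least
\begin{align*}
\mu-2r-5\eta\mu-o(\mu)&\ge(2\eps-5\eta-o(1))\mu&&\text{if }v\in R,\\
m-r-5\eta\mu-o(\mu)&\ge(\eps-5\eta-o(1))\mu&&\text{if }v\notin R.
\end{align*}
Both are positive. So w.h.p.\ $\ip{A^H}{Z^*-Z}>0$ for all $r$-corruptions $H$ and all partition matrices $Z\ne Z^*$.
\end{proof}

\section{Efficient algorithms}

\subsection{A strengthened semidefinite relaxation}

The proof above suggests the relaxation
\begin{equation}\label{eq:sdp}
\max\ \ip{A^H}{Z}\qquad\text{subject to }Z\in\ZZ .
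\end{equation}
Constraint \eqref{eq:size} becomes linear after adding one variable for each triple $(u,v,w)$, so this is an SDP of polynomial size. Its only inputs are $H$ and $k$.

\begin{theorem}\label{thm:sdp}
Suppose that $0\le r\le\min\{m,\mu/2\}-\eps\mu$, and that $k=o(\log n)$ or $nq=o(\mu^2)$. Then w.h.p., for every $r$-corruption $H$, the unique solution of \eqref{eq:sdp} is $Z^*$.
\end{theorem}

\begin{proof}
As before $S=\Omega(\log n)$, so $sp=\Omega(\log n)$ and $sp=\mu^2/S=o(\mu^2)$. If $k=o(\log n)$, then $nq\le k\mu^2/S=o(\mu^2)$. We may therefore assume the latter condition.

We use a bound of Bandeira and van Handel \cite[Corollary 3.12 and Remark 3.13]{BvH}. If a symmetric $n\times n$ matrix has independent centered entries on and above the diagonal, bounded by $1$ in absolute value, and the variances in each row sum to at most $\nu$, then its norm is at most $C(\sqrt\nu+\sqrt{\log n})$ w.h.p. Let $P=(p-q)Z^*+q\1\1^\top$, so that $\E[A\mid\sigma]=P-pI$. Then w.h.p.
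\begin{equation}\label{eq:norm}
\|A-P\|\le C\sqrt{sp+nq}=o(\mu).
\end{equation}
Since $P=\Pi P\Pi$, we have $\ip{P}{Y}=0$. Thus $\frac12\ip{A}{Y}\le\|A-P\|\sum_vf_v$ for every $Z\in\ZZ$. The proof of Theorem~\ref{thm:ml} now applies to all of $\ZZ$, with this bound in place of Lemma~\ref{lem:integral}.
\end{proof}

The program need not be solved exactly. By \eqref{eq:entry} with $R$ the set of all nodes, $|Z_{uv}-Z^*_{uv}|\le2\sum_wf_w$. Hence rounding the entries of any feasible point whose value is within a small constant of the optimum returns $Z^*$. Moreover, since $0\le Z_{uv}\le1$, monotone changes can only increase $\ip{A^H}{Z^*-Z}$. The guarantee therefore survives an unlimited number of monotone changes on top of the corruption. Both remarks also apply to the next theorem.

\subsection{A necessary and sufficient condition for two communities}

\begin{theorem}\label{thm:exact}
Let $k=2$ and $0\le r\le(1/2-\eps)\mu$. Then $r$-resilient recovery is possible if and only if $nT(r)\to0$. When it is possible, w.h.p.\ $Z^*$ is the unique solution of \eqref{eq:sdp} for every $r$-corruption $H$.
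\end{theorem}

Here the smallest margin may be only $r+1$, so the weakest nodes cannot absorb the loss \eqref{eq:norm}. The triangle inequalities let us move that loss onto other nodes.

\begin{lemma}\label{lem:refined}
Let $\Delta$ be the maximum degree of $G$. For every set $K$ of nodes and every $Z\in\ZZ$,
\[
\tfrac12\ip{A}{Y}\le\sum_vf_v\Big(\|A-P\|\,\1_{v\notin K}+2E(v,K)+|K|\big(2\Delta/s+p\big)\Big).
\]
\end{lemma}

\begin{proof}
The left side is the sum of $Y_{uv}$ over the edges of $G$. The entry $Y_{uv}$ is the average of $(Z_{uv}-Z_{wv})-(Z_{uw'}-Z_{ww'})$ over $w\in V_{\sigma(u)}$ and $w'\in V_{\sigma(v)}$. By \eqref{eq:tri}, each bracket is at most $1-Z_{uw}$ in absolute value. Hence $|Y_{uv}|\le2z_u$. By \eqref{eq:zf}, the edges that meet $K$ contribute at most
\[
2\sum_uE(u,K)z_u\le\sum_uf_u\big(2E(u,K)+2|K|\Delta/s\big).
\]
The other edges contribute at most
\[
\|A-P\|\sum_{v\notin K}f_v+\tfrac12\sum_{u,v\notin K}P_{uv}Y_{uv}.
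\]
The matrix $P$ is constant on blocks, and the vectors $y_v$ sum to zero over each community. So the last term equals $\frac12\sum_{u,v\in K}P_{uv}Y_{uv}$, which is at most $p|K|\sum_{v\in K}f_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Necessity is Theorem~\ref{thm:lower}(a), applied along a subsequence. Assume now that $nT(r)\to0$. Then $m\ge1$ for large $n$, so $sp\ge S=\Omega(\log n)$, and w.h.p.\ $\Delta\le Csp$.

Take $R$ from Lemma~\ref{lem:margins} with $\eta=\eps$, and put $\delta=e^{-cS}$. There is a constant $\kappa\in(0,1/4]$ with
\[
\mu\delta=\sqrt{sp\,S}\,e^{-cS}\le\sqrt{sp}\;n^{-\kappa}.
\]
By \eqref{eq:norm}, w.h.p.\ $\|A-P\|\le\theta$, where $\theta=\lceil C\sqrt{sp}\rceil=o(\mu)$. Let
\[
K=\{v:\ D_v\le r+2\theta\}.
\]
Lemma~\ref{lem:shift} gives $T(r+2\theta+2)\le n^{-1+o(1)}$, so w.h.p.\ $|K|\le n^{o(1)}$. Since $\xi=0$, Lemmas~\ref{lem:key} and~\ref{lem:refined} give
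\begin{equation}\label{eq:final}
\tfrac12\ip{A^H}{Z^*-Z}\ge\sum_vf_v\big(D_v-r(1+\1_{v\in R})-\theta\1_{v\notin K}-\zeta_v\big),
\end{equation}
where $\zeta_v=2E(v,K)+C(p|K|+\mu\delta)$. We claim that w.h.p.
\begin{equation}\label{eq:claim}
\max_v\zeta_v=o(\theta),\qquad\text{and}\qquad D_v-r-\zeta_v\ge\tfrac12\ \text{ for all }v\in K .
\end{equation}

Suppose first that $sp>n^\kappa$, and let $\ell=\lfloor\sqrt{sp/\log n}\rfloor$. Then $\zeta_v\le C(|K|+\mu\delta)=o(\ell)$. By Lemma~\ref{lem:shift}, $T(r+\ell)=o(1/n)$. So w.h.p.\ every $D_v$ exceeds $r+\ell$, and \eqref{eq:claim} follows.

Suppose next that $sp\le n^\kappa$. Then $p|K|+\mu\delta=o(1)$, and w.h.p.\ every $D_v$ is at least $r+1$. It suffices to show that no two nodes of $K$ are within distance two, for then $E(v,K)\le1$ everywhere and $E(v,K)=0$ on $K$. Given distinct $u,u',w$, recompute $D_u$ and $D_{u'}$, each with its own fresh copy of the pairs inside $\{u,u',w\}$. This changes each by at most $2$, and makes them independent of each other and of the original three pairs. The expected number of edges and two-edge paths with both ends in $K$ is therefore at most
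\[
n^2(p+np^2)\,T(r+2\theta+2)^2\le n^{2\kappa-1+o(1)}\to0 .
\]
This proves \eqref{eq:claim}.

Consider now the coefficient of $f_v$ in \eqref{eq:final}. For $v\in R$ it is at least $\eps\mu-2\theta$. For $v\notin R\cup K$ it is at least $\theta-o(\theta)$. For $v\in K\setminus R$ it is at least $1/2$. All are positive, so $Z^*$ is the unique solution.
\end{proof}

\subsection{The usual relaxation falls short}

Without corruption, the constraints \eqref{eq:basic} alone reach the threshold \cite{HWX}, and so does the relaxation of \cite{ABH}, as shown in \cite{Ban}. With corruption, this is no longer so.

\begin{proposition}\label{prop:basic}
In the setting of Corollary~\ref{cor:log}, suppose $J(0)>1$ and $\gamma>\gamma_0/2$. Then w.h.p.\ there is an $r$-corruption $H$ for which $Z^*$ does not maximize $\ip{A^H}{Z}$ subject to \eqref{eq:basic}. On the same $H$, the planted solution is not optimal for the SDP of \cite{ABH}.
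\end{proposition}

The proof is in Appendix~\ref{app:sdp}. Since $0<\gamma_0<(\alpha-\beta)/2$, we have $\gamma_0/2<\min\{\gamma_0,(\alpha-\beta)/4\}$. These relaxations thus lose tightness before the optimal budget for every $(\alpha,\beta)$ above the classical threshold. Near that threshold they lose at least a factor of two.

\section{Conclusion and open problems}

The number of edges per node that exact recovery can withstand is, to first order, the smaller of the least margin and half the typical margin. For $k=o(\log n)$ there is no gap between this limit and what can be done in polynomial time.

Our results leave open the window $r=(1/2+o(1))\mu$, where the answer should depend on the best cuts of a random graph under a constraint at each node. They do not cover polynomially many communities, or efficient algorithms when $nq$ is at least of order $\mu^2$. It would also be of interest to treat the general block model of \cite{AS}, and to determine the size of the shortest list that contains the planted partition when $\mu/2<r<m$.

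\appendix

\section{Proof of technical lemmas}

\subsection{Lower tail of the margin}

\begin{lemma}\label{lem:snr}
We have $T(0)\ge\frac14e^{-6S}$. In particular, $m\ge1$ implies $S=\Omega(\log n)$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $s$ Bernoulli$(p)$ variables followed by $s$ Bernoulli$(q)$ variables, all independent. Let $\nu'$ be the law with the two blocks exchanged. The test that chooses $\nu$ when the first block has the strictly larger sum errs with probability at most $T(0)$ under each law. By Cauchy--Schwarz,
\[
2T(0)\ge\sum\min(\nu,\nu')\ge\tfrac12\Big(\sum\sqrt{\nu\nu'}\Big)^2=\tfrac12(1-h)^{4s},
\]
where, using $1-p\ge p/2$,
\[
h=\tfrac12(\sqrt p-\sqrt q)^2+\tfrac12\big(\sqrt{1-q}-\sqrt{1-p}\big)^2\le\frac{3(p-q)^2}{4p}\le\frac12 .
\]
The bound follows from $1-h\ge e^{-2h}$. If $m\ge1$, then $T(0)\le1/s=n^{-1+o(1)}$.
\end{proof}

\begin{lemma}\label{lem:shift}
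Let $r,\ell\ge0$ be integers and suppose $nT(r)\to0$. If $\ell=O(\sqrt{sp})$, then $T(r+\ell)\le n^{-1+o(1)}$. If $sp\ge\log^{3/2}n$ and $\ell\le\sqrt{sp/\log n}$, then $nT(r+\ell)\to0$.
\end{lemma}

\begin{proof}
For $1\le x\le s-1$,
\begin{equation}\label{eq:ratio}
\frac{\p(X_p=x)}{\p(X_p=x-1)}=\frac{(s-x)p}{x(1-p)}\le3sp .
\end{equation}
For $t\ge0$, the event $X_p-X_q=t+1$ forces $X_p\ge1$. Hence $T(t+1)\le(1+3sp)T(t)$. If $sp\le\log^{3/2}n$ and $\ell=O(\sqrt{sp})$, then $(1+3sp)^\ell=n^{o(1)}$, as required.

Now let $sp\ge\log^{3/2}n$ and put $w=\sqrt{sp\log n}=o(sp)$. In both assertions $\ell\le w$ for large $n$. The Chernoff bound gives $\p(X_p<sp-3w)\le n^{-2}$. For $x\ge sp-4w$, the ratio in \eqref{eq:ratio} is at most $1+Cw/(sp)$. Comparing each value $x\ge sp-3w$ of $X_p$ with $x-\ell$ gives
\[
T(r+\ell)\le\exp\Big(C\ell\sqrt{\log(n)/(sp)}\Big)T(r)+n^{-2},
\]
and both assertions follow.
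\end{proof}

\begin{lemma}\label{lem:rate}
In the setting of Corollary~\ref{cor:log}, $T(\lfloor\gamma\log n\rfloor)=n^{-J(\gamma)+o(1)}$ for $0\le\gamma\le(\alpha-\beta)/2$.
\end{lemma}

\begin{proof}
If $\beta=\gamma=0$, then $T(0)=(1-p)^{s-1}$ and the claim is clear. Otherwise let $x=\frac12\big(\gamma+\sqrt{\gamma^2+\alpha\beta}\big)\in(0,\alpha/2]$ and $y=x-\gamma$, so that $xy=\alpha\beta/4$. The upper bound is the Chernoff bound
\[
T(t)\le\exp\big(\lambda t+(s-1)p(e^{-\lambda}-1)+sq(e^\lambda-1)\big)
\]
at $e^{-\lambda}=2x/\alpha$. For the lower bound, keep only the outcome $X_p=\lfloor x\log n\rfloor$, $X_q=\lceil y\log n\rceil$. By Stirling's formula its probability is $n^{-I+o(1)}$, where
\[
I=\Big(x\log\frac{2x}{\alpha}-x+\frac\alpha2\Big)+\Big(y\log\frac{2y}{\beta}-y+\frac\beta2\Big)=J(\gamma).
\]
The second bracket is read as zero when $\beta=0$.
\end{proof}

\subsection{Proofs for the lower bound}\label{app:lower}

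\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
All neighborhoods and distances refer to $M$. By the Chernoff bound, a given node has more than $(1+\eps/2)2\mu/L$ neighbors in some part with probability at most $Le^{-c\mu}\le n^{-\delta}$, for a constant $\delta>0$. If $\mu\ge\log^2n$, then w.h.p.\ no node is heavy and $B$ is empty.

Assume $\mu<\log^2n$. W.h.p.\ there are at most $sn^{-\delta/2}$ heavy nodes and all degrees are at most $\log^3n$, so $|B|=o(s)$. The expected number of copies of $K_{2,3}$ is at most $(2s)^5(\mu/s)^6=o(1)$. So w.h.p.\ any two nodes have at most two common neighbors.

Let $h=\lceil2/\delta\rceil$. If some node has $h$ heavy nodes within distance two, then $M$ contains a tree on $j\le2h+1$ nodes, $h$ of which are heavy. For large $n$, each of these $h$ nodes has more than $(1+\eps/2)2\mu/L$ neighbors outside the tree in some part. These events are independent of each other and of the edges of the tree. The expected number of such trees is therefore at most
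\[
C\sum_{j\le2h+1}(2s)^j(\mu/s)^{j-1}n^{-\delta h}=O(s\mu^{2h}n^{-2})=o(1).
\]

Finally, let $v$ be a node that is not heavy. Each neighbor of $v$ in $B$ is either heavy, or a common neighbor of $v$ and a heavy node. There are thus at most $3h$ of them.
\end{proof}

\subsection{Proofs for the upper bound}\label{app:upper}

In both proofs $S=\Omega(\log n)$, and hence $\log k=o(S)$.

\begin{proof}[Proof of Lemma~\ref{lem:margins}]
The margin $D_{vj}$ has mean $\mu-p$ and variance at most $2sp$. Since $\mu\le sp$, Bernstein's inequality gives, for $a>0$,
\[
\p\big(|D_{vj}-\mu+p|>a\mu\big)\le2\exp\big(-a^2S/(4+a)\big).
\]
Taking $a=\eta/2$, the expected number of nodes outside $R$ is at most $2k^2se^{-3cS}$ for some $c>0$. By Markov's inequality, w.h.p.\ there are at most $e^{-cS}s$ of them. Taking $a$ to be a large constant, w.h.p.\ all $|D_{vj}|\le C\mu$. Hence $\xi\le2\eta\mu+2C\mu e^{-cS}\le3\eta\mu$.

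For the last assertion, let $t_0=\lceil2\mu\rceil$. Taking $a=1$ shows that $T(t_0)\ge1/2$ for large $n$, so $1\le m\le t_0$. Binomial laws are log-concave, and log-concavity is preserved by reflection, convolution and partial sums. Therefore $-\log T$ is convex on the integers. Since $T(m-1)\le1/s$, for $h=\lfloor\eta\mu\rfloor$ and large $n$ we obtain
\[
-\log T(m-1-h)\ge\log s+\frac{h}{t_0}\log\frac s2\ge\Big(1+\frac\eta3\Big)\log s .
\]
A union bound over the at most $nk=s^{1+o(1)}$ margins shows that w.h.p.\ all of them are at least $m-h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:integral}]
Let $n_{ij}$ be the size of the intersection of $V_i$ with the $j$th class of $Z$, and let $a_i=\max_jn_{ij}$. Then
\[
\tr Y=\sum_i\Big(s-\frac1s\sum_jn_{ij}^2\Big),
\]
and the $i$th term lies between $s-a_i$ and $2(s-a_i)$. Number the classes so that a class containing more than half of $V_i$ receives the number $i$. The number of mislabeled nodes of $V_i$ then lies in the same interval. So if $h$ nodes are mislabeled in total,
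\[
h/2\le\tr Y\le2h,\qquad\text{and hence}\qquad\sum_vf_v\ge h/4 .
\]
The case $h=0$ is trivial. For $h\ge1$ put $y=s/\min\{s,h\}\ge1$. The number of partitions with a given $h$ is at most $\binom nhk^h\le(ek^2y)^h$.

Fix one of them. The sum $\frac12\ip{A}{Y}=\sum_{u<v}A_{uv}Y_{uv}$ has mean $-\frac p2\tr Y\le0$, and $|Y_{uv}|\le2$. Since $\|Y\|\le\min\{s,\tr Y\}$, its variance is at most
\[
\tfrac p2\|Y\|\tr Y\le\nu:=2ph\min\{s,h\}.
\]
By Bennett's inequality, it exceeds $t$ with probability at most $\exp\big(-\frac t4\log(1+2t/\nu)\big)$. Take $t=\eta\mu h/4$ and put $x=\mu/(sp)\le1$. By concavity of the logarithm, the exponent satisfies
\[
\frac{\eta\mu h}{16}\log\Big(1+\frac{\eta xy}{4}\Big)\ge\frac{\eta Sh}{16}\log\Big(1+\frac{\eta y}{4}\Big)\ge cSh\log(ey).
\]
Since $\log(ek^2y)=o(S)\log(ey)$, the union bound over all partitions is at most $\sum_{h\ge1}e^{-cSh/2}=o(1)$.
\end{proof}

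\subsection{Proofs for the usual relaxation}\label{app:sdp}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Choose $\gamma_1$ with $\gamma_0<\gamma_1<\min\{2\gamma,(\alpha-\beta)/2\}$, so that $J(\gamma_1)<1$. Following \cite{ABH}, fix a subset of $V_i$ of size $\lfloor n/\log^3n\rfloor$. W.h.p.\ at least half of its nodes have no neighbor inside it. Given the edges inside the subset, the margins of these nodes are independent. By Lemma~\ref{lem:rate}, each is at most $\gamma_1\log n$ with probability at least $n^{-J(\gamma_1)+o(1)}$. So w.h.p.\ there are sets $U_i\subset V_i$ of size $r$, for $i=1,2$, whose nodes have margins at most $\gamma_1\log n$. Let $U=U_1\cup U_2$.

W.h.p.\ all degrees are $O(\log n)$. Also, w.h.p.\ no set of $2r$ nodes spans $4r$ edges, since $n^{2r}(2r^2p)^{4r}\to0$.

Let $H$ be obtained by adding all missing edges between $U_1$ and $U_2$. This is an $r$-corruption, and it adds at least $r^2-4r$ edges. Let $\Lambda=\operatorname{diag}(D^H_v)-A^H$, where $D_v^H$ is the margin of $v$ in $H$. Then
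\[
\1_U^\top\Lambda\1_U\le2r\gamma_1\log n-2(r^2-4r)-2r^2\le-c\log^2n .
\]
Put $w=\1_U-\frac{2r}{n}\1$. Since $\|\Lambda\|=O(\log n)$ and $\|w-\1_U\|=2r/\sqrt n$, we still have $w^\top\Lambda w<0$.

Let $\tau\in\{\pm1\}^n$ encode the planted partition, and for small $t>0$ consider the unit vectors
\[
x_v=\Big(\tau_v\sqrt{1-t^2w_v^2},\ tw_v\Big).
\]
They sum to zero, because $\sum_vw_v=0$ and $w$ takes the same values, with the same multiplicities, on both communities. Their Gram matrix $X$ satisfies
\[
\ip{A^H}{X}=\ip{A^H}{\tau\tau^\top}-t^2w^\top\Lambda w+O(t^4)>\ip{A^H}{\tau\tau^\top}
\]
when $t$ is small enough. The matrix $Z=(\1\1^\top+X)/2$ satisfies \eqref{eq:basic} and has a larger value than $Z^*$. The SDP of \cite{ABH} maximizes $\ip{2A^H-\1\1^\top+I}{X}$ over $X\succeq0$ with unit diagonal. Since $X\1=0$, the same $X$ has a larger value than $\tau\tau^\top$ there as well.
\end{proof}

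\end{document}
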